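# The Smallest Counterexamples to the Positive Definiteness of Geodesic Gaussian RBF Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a connected complete Riemannian manifold, the geodesic Gaussian kernel $\exp(-\gamma d_g^2)$ is known to be positive definite for all $\gamma>0$ only if the manifold is Euclidean. We ask how many points are needed to exhibit the failure at a given $\gamma$. For the affine-invariant distance on $d\times d$ symmetric positive definite (SPD) matrices, with $d\ge2$ fixed, we prove that the answer is $(\pi^2+o(1))\gamma$ as $\gamma\to\infty$. In one direction, any $m$ distinct SPD matrices, however close together, have a strictly positive definite kernel matrix when $\pi\sqrt\gamma\ge\sqrt m+8\sqrt{d\log(md)}$. In the other, we construct counterexamples of matching size on an explicit curve of $2\times2$ matrices. We also prove that every connected complete non-Euclidean manifold has a counterexample with $O(1+\gamma)$ points, with a constant depending on the manifold. Superlinear growth of the smallest counterexample therefore characterizes Euclidean space, and the SPD manifold shows that linear growth does not.

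## 1 Introduction

Covariance descriptors, diffusion tensors and subspace models of image sets are all points of Riemannian manifolds. The first two belong to the manifold $\mathrm{Sym}^+_d$ of SPD matrices, and the third to a Grassmann manifold. To apply a kernel method to such data, the obvious choice is the Gaussian radial basis function (RBF) of the geodesic distance, $k_\gamma=\exp(-\gamma d_g^2)$.

Jayasumana, Hartley, Salzmann, Li and Harandi [1, Theorem 6.2] showed that this choice is rarely valid. A complete manifold on which $k_\gamma$ is positive definite for every $\gamma$ is isometric to $\mathbb R^n$. They also remarked that no valid range of $\gamma$ was known for the affine-invariant distance on $\mathrm{Sym}^+_d$, and that a kernel may pass eigenvalue tests on finite sets without being positive definite [1, Sections 6.3 and 5.1].

Positive definiteness is a condition on kernel matrices of all sizes, but an algorithm forms a matrix of one size. We therefore study the least number $N(\mathcal M,\gamma)$ of points of a manifold $\mathcal M$ whose kernel matrix has a negative eigenvalue. Every smaller data set is safe, and no test on fewer points can detect the failure.

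In this paper, we determine this number asymptotically for the affine-invariant distance. For each fixed $d\ge2$, and more generally for $2\le d=o(\gamma/\log\gamma)$,
$$N(\mathrm{Sym}^+_d,\gamma)=(\pi^2+o(1))\,\gamma\qquad(\gamma\to\infty).$$
In particular, for fixed $d$ there is a half-line of parameters, starting near $m/\pi^2$, that is valid for all data sets of a given large size $m$.

We also show that no non-Euclidean manifold has a larger order of growth. If $\mathcal M$ is connected and complete and has a sectional curvature of absolute value $\kappa>0$, then $\limsup_{\gamma\to\infty}N(\mathcal M,\gamma)/\gamma\le C/\kappa$ for an absolute constant $C$. Consequently, the hypothesis in the theorem of [1] can be weakened from $N(\mathcal M,\gamma)\equiv\infty$ to the unboundedness of $N(\mathcal M,\gamma)/(1+\gamma)$. The SPD example shows that this growth condition is best possible.

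## 2 Related Work

The obstruction in [1] rests on Schoenberg's theorem [2], and was also found by Feragen, Lauze and Hauberg [3]. It produces a bad value of $\gamma$, but does not decide a prescribed value. Feragen and Hauberg [4] asked whether geodesic kernels have useful parameter ranges on finite samples. The range that we obtain depends only on the number and the size of the matrices, with no assumption on their distribution or separation.

Failure at every $\gamma$ was proved for the circle in [5] and for closed manifolds that are not simply connected in [6]. The closest work to ours is that of Da Costa, Mostajeran, Ortega and Said [7] on symmetric spaces. They show that the spherical transform of the Gaussian on three-dimensional hyperbolic space changes sign, deduce failure on $\mathrm{Sym}^+_d$ for $d\ge4$, and examine the hyperbolic plane numerically. They also observe that the transform is positive at low frequencies. We start from the same transform, on complex matrices as in [8]. Our contribution is to determine how many points it takes to reach its negative part.

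For the Stein divergence, Sra [9] found the parameters that are valid for all sample sizes. Z. Li [10] recently studied geodesic Matérn kernels on $\mathrm{Sym}^+_d$, and gave four-point counterexamples for smoothness at least one and long length-scales. In contrast, we work at short length-scales, where the number of points has to grow.

Our threshold is analogous to the critical exponent of FitzGerald and Horn [11]. Entrywise powers of an $m\times m$ positive semi-definite matrix with nonnegative entries stay positive semi-definite from the exponent $m-2$ onward. Their theorem needs a positive semi-definite matrix to start from, which we do not have. The device of letting points coalesce, which we use for counterexamples, goes back to Loewner and Horn [12].

Our positive result needs to know where a sum of $m$ exponentials can concentrate under the weight $e^{-s^2}$. Erdélyi, Musco and Musco [13] proved Gaussian decay beyond $|s|=6\sqrt m$. The constant $\pi^2$ requires the exact edge $\sqrt{2m}$, which we obtain by a comparison with random matrices.

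## 3 Manifolds and Their Gaussian Kernels

All manifolds are smooth, finite-dimensional, connected and without boundary. Logarithms are natural.

**Definition 3.1.** For a metric space $(\mathcal M,d_g)$ and $\gamma>0$, let $k_\gamma(x,y)=\exp(-\gamma d_g^2(x,y))$. We denote by $N(\mathcal M,\gamma)$ the least $m$ for which some matrix $(k_\gamma(x_i,x_j))_{i,j=1}^m$ is not positive semi-definite. If there is no such $m$, then $N(\mathcal M,\gamma)=\infty$.

### 3.1 SPD Matrices

We equip $\mathrm{Sym}^+_d$ with the affine-invariant distance
$$d_{AI}(S_1,S_2)=\|\log(S_1^{-1/2}S_2S_1^{-1/2})\|_F=|t|,$$
where $t\in\mathbb R^d$ lists the logarithms of the eigenvalues of $S_1^{-1}S_2$. This is the geodesic distance of a complete metric, which is not flat when $d\ge2$. The same formula applies to complex Hermitian positive definite matrices. Appending an identity block embeds $\mathrm{Sym}^+_2$ isometrically in $\mathrm{Sym}^+_d$.

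### 3.2 Subspaces

For $0<r<n$, let $\mathcal G^r_n$ be the Grassmann manifold of $r$-dimensional subspaces of $\mathbb R^n$. We equip it with the arc length distance, the Euclidean norm of the vector of principal angles. It is a compact Riemannian manifold.

## 4 Theory of Kernel Matrices of Bounded Size

This section collects the tools for both directions of our results.

### 4.1 Tests on Coalescing Points

**Lemma 4.1.** *Every metric space satisfies $N(\mathcal M,\gamma)\ge4$, and $N(\mathcal M,j\gamma)\ge N(\mathcal M,\gamma)$ for every integer $j\ge1$.*

*Proof.* Any three points embed isometrically in the Euclidean plane. The second statement follows from the Schur product theorem. ∎

We write $[s^pt^q]F$ for a Taylor coefficient of $F$ at the origin.

**Lemma 4.2.** *Let $c_a$ be finitely many curves in $\mathcal M$ and $w_a$ real functions, all defined near $0$. Suppose that the functions*
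$$F_{ab}(s,t)=w_a(s)\,w_b(t)\,k_\gamma(c_a(s),c_b(t))$$
*are smooth near the origin. If the positive integers $n_a$ satisfy $\sum_an_a<N(\mathcal M,\gamma)$, then the matrix with entries $[s^pt^q]F_{ab}$, indexed by the pairs $(a,p)$ with $0\le p<n_a$, is positive semi-definite.*

*Proof.* For small $h>0$, the matrix with entries $F_{ab}(ph,qh)$ is positive semi-definite. Apply the forward differences $\Delta_h^p/(p!\,h^p)$ along each curve, to both rows and columns. This is a congruence, and the resulting matrices converge to the stated one as $h\to0$. ∎

### 4.2 Concentration of Exponential Sums

An *exponential sum with $m$ terms* is a function $P(s)=\sum_{j=1}^ma_je^{i\omega_js}$ with $a_j\in\mathbb C$ and $\omega_j\in\mathbb R$. Fix distinct frequencies $\omega_1,\dots,\omega_m$, and let $V$ be the space of these sums, with the norm $\|P\|^2=\int|P|^2e^{-s^2}ds$. For an orthonormal basis $P_1,\dots,P_m$ of $V$, put
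$$R(s)=e^{-s^2}\sum_j|P_j(s)|^2=\max_{P\in V,\ \|P\|=1}|P(s)|^2e^{-s^2}.$$

We use two known formulas. The first is the Harish-Chandra–Itzykson–Zuber formula [14]. If $\Omega=\operatorname{diag}(\omega_j)$ and $H$ is Hermitian with eigenvalues $s_1,\dots,s_m$, then
$$\Psi(H):=\mathbb E_U\,e^{i\operatorname{tr}(HU\Omega U^*)}=c(\Omega)\,\frac{\det(e^{i\omega_js_l})}{\prod_{j<l}(s_j-s_l)},\tag{1}$$
where $U$ is Haar distributed on the unitary group and $c(\Omega)\ne0$. The second concerns a random $m\times m$ Hermitian matrix $H_0$ with density proportional to $e^{-\operatorname{tr}H^2}$. By [15, Theorem 2.5],
$$\mathbb E\operatorname{tr}e^{\theta H_0}=m\,e^{\theta^2/4}\sum_{j=0}^{m-1}\binom{m-1}{j}\frac{(\theta^2/2)^j}{(j+1)!}.\tag{2}$$

**Lemma 4.3.** *Let $b=\sqrt{2m}$. For all choices of the frequencies and all real $\theta$,*
$$\int e^{\theta s}R(s)\,ds\le m\,e^{b|\theta|+\theta^2/4}.\tag{3}$$
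*Moreover, $R\le18m^3$ everywhere.*

*Proof.* Let $H$ be a random Hermitian matrix with density proportional to $|\Psi(H)|^2e^{-\operatorname{tr}H^2}$. The Jacobian of the eigenvalue decomposition cancels the squared denominator in (1). Hence the eigenvalues of $H$ have density $|\det(P_j(s_l))|^2e^{-\sum s_l^2}/m!$. Expanding the determinant and using orthonormality shows that the left side of (3) equals $\mathbb E\operatorname{tr}e^{\theta H}$.

Now $|\Psi(H)|^2=\mathbb E_Ye^{i\operatorname{tr}HY}$, where $Y=U\Omega U^*-U'\Omega U'^*$ for independent Haar unitaries $U,U'$. For $f=1$ and for $f(H)=\operatorname{tr}e^{\theta H}$, a shift of contours gives
$$\int f(H)\,e^{-\operatorname{tr}H^2+i\operatorname{tr}HY}dH=e^{-\operatorname{tr}Y^2/4}\int f(H+iY/2)\,e^{-\operatorname{tr}H^2}dH.$$
Therefore, with $H_0$ independent of $Y$,
$$\mathbb E\operatorname{tr}e^{\theta H}=\frac{\mathbb E\big[e^{-\operatorname{tr}Y^2/4}\operatorname{tr}e^{\theta H_0+i\theta Y/2}\big]}{\mathbb E\big[e^{-\operatorname{tr}Y^2/4}\big]}.$$
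Hermitian matrices $A,B$ satisfy the standard inequality $|\operatorname{tr}e^{A+iB}|\le\operatorname{tr}e^A$. Indeed, Hölder's inequality for Schatten norms gives $|\operatorname{tr}(e^{A/p}e^{iB/p})^p|\le\operatorname{tr}e^A$, and we let $p\to\infty$. Thus the last display is at most $\mathbb E\operatorname{tr}e^{\theta H_0}$. The sum in (2) is at most $\sum_j(m\theta^2/2)^j/(j!)^2\le e^{b|\theta|}$, which proves (3).

For the pointwise bound, let $\|P\|=1$. The translate $P_h=P(\cdot+h)$ lies in $V$, and (3) gives
$$\|P_h\|^2=e^{-h^2}\int e^{2hs}|P(s)|^2e^{-s^2}ds\le m\,e^{2b|h|}.$$
If $sh\ge0$ and $|h|\le1/b$, then $(s-h)^2-s^2\le1/2$. Since $P(s)=P_h(s-h)$, we obtain $R(s)\le e^{5/2}mR(s-h)$. Averaging over these $h$ and using $\int R=m$ gives $R(s)\le e^{5/2}m^2b\le18m^3$. ∎

The next lemma shows that the edge $\sqrt{2m}$ moves only slightly when the Gaussian is multiplied by a few linear and sine factors.

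**Lemma 4.4.** *Let $m\ge1$ and $d\ge2$, and let $P$ be an exponential sum with at most $m$ terms. Let $W$ be a product of at most $4d$ factors, each of the form $|s-z|$ or $|\sin(\alpha(s-z))|$ with its own $z\in\mathbb R$ and $\alpha\in(0,1]$. If $T\ge\sqrt{2m}+11\sqrt{d\log(md)}$, then*
$$\int_{|s|>T}|P|^2We^{-s^2}ds\le\frac1{2d^2}\int_{\mathbb R}|P|^2We^{-s^2}ds.$$

*Proof.* We may assume $P\in V$ and $\|P\|=1$. Write $X=md$, let $I$ be the integral over $\mathbb R$, and let $\mu$ be the probability measure $|P|^2e^{-s^2}ds$. For $\tau>0$, inequality (3) with $\theta=\pm2\tau$ gives
$$\int e^{2\tau(|s|-b-\tau)}d\mu\le2m\,e^{-\tau^2}.\tag{4}$$
Taking $\tau=2m$ shows that $\mu(|s|>4m)\le1/4$.

The zeros of each factor of $W$ are at least $\pi$ apart, so each factor has at most $5m$ zeros in $[-4m-1,4m+1]$. Put $\eta=1/(2880m^4d)$. The points of $[-4m,4m]$ within $\eta$ of a zero of $W$ have Lebesgue measure at most $40md\eta$. By Lemma 4.3, they have $\mu$-measure at most $1/4$. The remaining set $G\subseteq[-4m,4m]$ therefore has $\mu(G)\ge1/2$.

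Each factor $f$ lies between $2/\pi$ and $1$ times a fixed multiple of the distance to its zero set. If $y\in G$ and $u=|s|-b\ge1$, then $|s-y|\le7mu$, and so
$$\frac{f(s)}{f(y)}\le\frac\pi2\Big(1+\frac{|s-y|}{\eta}\Big)\le\frac{16mu}{\eta}\le X^{21}u.$$
Multiplying over the factors and integrating over $y\in G$ gives $W(s)\le2I\,(X^{21}u)^{4d}$.

Now take $\tau=11\sqrt{d\log X}$, so that $\tau^2\ge2d$ and $\tau\le X^5$. For $u\ge\tau$ we have $u^{4d}\le\tau^{4d}e^{2\tau(u-\tau)}$. By (4), the integral over $|s|>T$ is at most
$$4mI\,(X^{21}\tau)^{4d}e^{-\tau^2}\le4mI\,X^{104d-121d}\le\frac I{2d^2}.\qquad∎$$

## 5 Smallest Counterexamples on Manifolds

We first bound $N(\mathcal M,\gamma)$ on a general complete manifold, and then turn to $\mathrm{Sym}^+_d$ and $\mathcal G^r_n$.

### 5.1 Complete Riemannian Manifolds

The first lemma is a four-point form of a classical principle: a positive definite kernel that is smooth near the diagonal cannot have a corner elsewhere.

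**Lemma 5.1.** *If some point of a complete manifold $\mathcal M$ has a nonempty cut locus, then $N(\mathcal M,\gamma)=4$ for every $\gamma>0$.*

*Proof.* The points joined to $q$ by at least two minimizing geodesics are dense in the cut locus of $q$ [16]. So there are two minimizing unit-speed geodesics, of length $\ell$, from some $q$ to some $p$. Their velocities at $p$ form an angle $\alpha>0$. Let $c$ be one of them, extended beyond $p$.

For small $s>0$ we have $d_g(q,c(\ell-s))=\ell-s$. The first variation formula along the other geodesic gives $d_g(q,c(\ell+s))\le\ell+s\cos\alpha+o(s)$. Hence
$$k_\gamma(q,c(\ell-s))-2k_\gamma(q,p)+k_\gamma(q,c(\ell+s))\ge2\gamma\ell e^{-\gamma\ell^2}(1-\cos\alpha)\,s-o(s).$$
On the three points $c(\ell-s),p,c(\ell+s)$, the coefficients $(1,-2,1)$ give the quadratic form $6-8e^{-\gamma s^2}+2e^{-4\gamma s^2}=O(s^4)$. If all four-point matrices were positive semi-definite, the Cauchy–Schwarz inequality would make the left side $O(s^2)$, a contradiction. Lemma 4.1 gives $N\ge4$. ∎

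In the absence of cut points we use Cartan's minimum modulus estimate [17, Chapter I, Theorem 11], in the following special case. If $f$ is holomorphic on $|s|\le4er$, with $f(0)=1$ and $|f|\le e^L$ there, then $|f|\ge e^{-7L}$ on $|s|\le2r$ outside discs whose radii sum to at most $r/4$. In particular, this bound holds on some circle $|s|=r'$ with $r<r'<2r$.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. If a complete manifold $\mathcal M$ has a sectional curvature of absolute value $\kappa>0$, then*
$$\limsup_{\gamma\to\infty}\frac{N(\mathcal M,\gamma)}{\gamma}\le\frac C\kappa.$$

*Proof.* Suppose that the upper limit exceeds $a>0$. We show that $\kappa\le C/a$. By Lemma 5.1 there are no cut points. Thus all exponential maps are diffeomorphisms, all geodesics minimize, and $d_g^2$ is smooth. Put $n=\lceil a\gamma\rceil$ and $r=\sqrt{a/4000}$. Let $\gamma\to\infty$ along a sequence for which $n+2<N(\mathcal M,\gamma)$.

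*Step 1: bounds on Taylor polynomials.* Fix a unit-speed geodesic $c$ and a point $q$ with $d_g(q,c(0))\le r$. Let $v_i(s)$ be the coordinates of $\exp_q^{-1}c(s)$ in an orthonormal basis $(e_i)$. Put
$$g(s)=d_g^2(q,c(s))=\sum_iv_i(s)^2,\qquad A=e^{\gamma(s^2-g)},\qquad B_i=v_iA.$$
Let $\hat A$ and $\hat B_i$ be the Taylor polynomials of degree $n-1$ at $0$.

Apply Lemma 4.2 to the curve $c$, with weight $e^{\gamma s^2}$ and $n_1=n$, and the curve $\exp_q(te_i)$, with weight $1$ and $n_2=2$. Here
$$F_{11}=e^{2\gamma st},\qquad F_{22}=e^{-\gamma(s-t)^2},\qquad F_{12}=A(s)+2\gamma tB_i(s)+O(t^2).$$
The first block of the coefficient matrix is diagonal, with entries $(2\gamma)^j/j!$. Taking Schur complements gives
$$\sum_{j<n}\frac{j!}{(2\gamma)^j}\big([s^j]A\big)^2\le1,\qquad\sum_{j<n}\frac{j!}{(2\gamma)^j}\big([s^j]B_i\big)^2\le\frac1{2\gamma}.$$
For $\gamma\ge1/2$, the Cauchy–Schwarz inequality yields
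$$|\hat A(s)|,\ |\hat B_i(s)|\le e^{\gamma|s|^2}\qquad(s\in\mathbb C).\tag{5}$$

*Step 2: $\hat A$ has no zeros in $|s|\le r$.* Let $B=\sum_iB_i^2=gA^2$. Since $A'=\gamma(2s-g')A$,
$$A^2A'-2\gamma sA^3+\gamma(B'A-2BA')=0.$$
Let $E$ be the polynomial obtained by substituting $\hat A$ and $\hat B=\sum_i\hat B_i^2$ in the left side. It vanishes to order at least $n-1$ at $0$. By (5) on $|s|\le5r$ and Cauchy's estimates, $|E|\le O(\gamma)e^{75\gamma r^2}$ on $|s|\le4r$. The implied constant depends only on $r$ and $\dim\mathcal M$. The Schwarz lemma then gives
$$|E(s)|\le O(\gamma)\,2^{-n}e^{75\gamma r^2}\qquad(|s|\le2r).$$

Since $\hat A(0)\ge e^{-\gamma r^2}$, Cartan's estimate applies to $\hat A/\hat A(0)$ with $L=120\gamma r^2$. It provides a circle $|s|=r'$, with $r<r'<2r$, on which $|\hat A|\ge e^{-841\gamma r^2}$. On that circle,
$$|E/\hat A^3|\le O(\gamma)\exp\big((2598-4000\log2)\gamma r^2\big)\longrightarrow0.$$
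On the other hand,
$$\frac E{\hat A^3}=\frac{\hat A'}{\hat A}+\gamma\Big(\frac{\hat B}{\hat A^2}-s^2\Big)'.$$
The integral of this function around the circle is $2\pi i$ times the number of zeros of $\hat A$ inside. That number is therefore $0$ for large $\gamma$.

*Step 3: bounds on the distance function.* The function $h=\gamma^{-1}\log\hat A$ is now holomorphic on $|s|\le r$. It satisfies $\operatorname{Re}h\le r^2$ and $h(0)=-g(0)\ge-r^2$. Carathéodory's coefficient inequality gives $|[s^j]h|\le4r^{2-j}$ for $j\ge1$. For $j<n$, these are the Taylor coefficients of $s^2-g$. Since $n\to\infty$,
$$|g^{(j)}(0)|\le5\,j!\,r^{2-j}\qquad(j\ge0).\tag{6}$$

*Step 4: the curvature.* Let $e_1,e_2$ be orthonormal vectors at a point $p$, spanning a plane of sectional curvature $\pm\kappa$. The standard expansion of the distance in normal coordinates gives
$$u(s,t):=r^{-2}d_g^2\big(\exp_p(rse_1),\exp_p(rte_2)\big)=s^2+t^2\mp\tfrac13\kappa r^2s^2t^2+O\big((|s|+|t|)^5\big).$$
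Inequality (6) applies in each variable at every point of the square $|s|,|t|\le1/2$. It gives $|\partial_s^ju|,|\partial_t^ju|\le5\,j!$ there.

Multiply $u$ by a fixed smooth cutoff, supported in the square and equal to $1$ near the origin. Integration by parts bounds the Fourier transform of the product by an absolute constant times $(1+\xi_1^8+\xi_2^8)^{-1}$. By Fourier inversion, $|\partial_s^2\partial_t^2u(0,0)|=\frac43\kappa r^2$ is bounded by an absolute constant. Hence $\kappa\le C/a$. ∎

This strengthens [1, Theorem 6.2] as follows.

**Corollary 5.3.** *A complete manifold $\mathcal M$ is isometric to a Euclidean space if and only if $\sup_{\gamma>0}N(\mathcal M,\gamma)/(1+\gamma)=\infty$.*

*Proof.* A Euclidean space has $N=\infty$. Suppose that $\mathcal M$ is not Euclidean. If it has a cut point, then $N=4$. Otherwise it is simply connected, and therefore not flat. By Theorem 5.2, $N(\mathcal M,\gamma)/\gamma$ is bounded on some half-line $[\gamma_0,\infty)$. Every smaller $\gamma$ has an integer multiple in $[\gamma_0,2\gamma_0]$, so Lemma 4.1 bounds $N$ on $(0,\gamma_0)$. ∎

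### 5.2 The Affine-Invariant Kernel on $\mathrm{Sym}^+_d$

Our main theorem shows that linear growth is attained, and identifies its slope.

**Theorem 5.4.** *Let $d\ge2$, and equip $\mathrm{Sym}^+_d$ with the affine-invariant distance.*

*(a) The kernel matrix of any $m$ distinct points is strictly positive definite whenever*
$$\pi\sqrt\gamma\ \ge\ \sqrt m+8\sqrt{d\log(md)}.\tag{7}$$

*(b) For every $\delta>0$ there is $\gamma_0(\delta)$, independent of $d$, such that $N(\mathrm{Sym}^+_d,\gamma)\le(1+\delta)\pi^2\gamma$ for all $\gamma\ge\gamma_0(\delta)$.*

**Corollary 5.5.** *As $\gamma\to\infty$ with $2\le d=o(\gamma/\log\gamma)$, we have $N(\mathrm{Sym}^+_d,\gamma)=(\pi^2+o(1))\gamma$.*

*Proof.* For fixed $\delta\in(0,1)$, the integer $m=\lfloor(1-\delta)\pi^2\gamma\rfloor$ eventually satisfies (7). Part (b) gives the upper bound. ∎

#### 5.2.1 Positivity on All Small Sets

We prove part (a) for complex Hermitian positive definite matrices, which include the real ones. Let $\det_jS$ be the $j$-th leading principal minor of $S$, with $\det_0S=1$. For $\lambda,t\in\mathbb R^d$, define
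$$a_j(S)=\log\frac{\det_jS}{\det_{j-1}S},\qquad\rho_j=\frac{d+1-2j}2,\qquad p_\lambda(S)=e^{\langle i\lambda-\rho,\,a(S)\rangle},$$
$$\Theta(t)=\prod_{j<l}2\sinh\frac{t_j-t_l}2=\sum_{\sigma}\operatorname{sgn}(\sigma)\,e^{\langle\sigma\rho,t\rangle}.$$
Here $\langle\cdot,\cdot\rangle$ is the bilinear dot product, and the last equality is the Vandermonde identity, with $\sigma$ ranging over permutations.

Let $t$ list the logarithms of the eigenvalues of $S_1^{-1}S_2$, and let $U$ be a Haar unitary matrix. The factorization formula for spherical functions and their explicit form on complex groups [18, Chapter IV, Lemma 4.4 and Theorem 5.7] state that
$$\varphi_\lambda(t):=c_d\,\frac{\det(e^{i\lambda_jt_l})}{\Theta(t)\prod_{j<l}i(\lambda_j-\lambda_l)}=\mathbb E_U\Big[\overline{p_\lambda(US_1U^*)}\;p_\lambda(US_2U^*)\Big],\tag{8}$$
with $c_d>0$ and the quotient extended by continuity. The cited statements concern determinant one. The general case follows because scaling $S_1$ or $S_2$ multiplies both sides by the same phase.

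The next lemma is the known spherical transform of the Gaussian; compare [7], [8]. We include the calculation to fix the constants.

**Lemma 5.6.** *There is $c(d,\gamma)>0$ such that $\int_{\mathbb R^d}\varphi_\lambda(t)\,w(\lambda)\,d\lambda=c(d,\gamma)\,e^{-\gamma|t|^2}$, where*
$$w(\lambda)=e^{-|\lambda|^2/4\gamma}\prod_{j<l}(\lambda_j-\lambda_l)\sin\frac{\lambda_j-\lambda_l}{4\gamma}.$$

*Proof.* By continuity we may assume that the $t_j$ are distinct. Put $D=d(d-1)/2$. The product of the sines equals $(2i)^{-D}\Theta(i\lambda/2\gamma)$. It is antisymmetric, so the determinant may be replaced by $d!\,e^{i\langle\lambda,t\rangle}$. The integral becomes
$$\frac{c_d\,d!}{(-2)^D\Theta(t)}\sum_\sigma\operatorname{sgn}(\sigma)\int e^{-|\lambda|^2/4\gamma+i\langle\lambda,\,t+\sigma\rho/2\gamma\rangle}d\lambda=\frac{c_d\,d!\,(4\pi\gamma)^{d/2}}{(-2)^D}\,e^{-|\rho|^2/4\gamma}\,\frac{\Theta(-t)}{\Theta(t)}\,e^{-\gamma|t|^2}.$$
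Finally, $\Theta(-t)=(-1)^D\Theta(t)$. ∎

*Proof of Theorem 5.4(a).* Let $S_1,\dots,S_m$ be distinct, and let $c_1,\dots,c_m$ be real and not all zero. By (8) and Lemma 5.6,
$$c(d,\gamma)\sum_{j,l}c_jc_l\,k_\gamma(S_j,S_l)=\mathbb E_U\int|P_U(\lambda)|^2w(\lambda)\,d\lambda,\qquad P_U(\lambda)=\sum_jc_j\,p_\lambda(US_jU^*).$$
Fubini's theorem applies because $P_U$ is uniformly bounded and $w$ is integrable. The function $P_U$ is a sum of $m$ exponentials with real frequency vectors $a(US_jU^*)$. For almost every $U$ the first coordinates of these vectors are distinct, so $P_U\not\equiv0$. It suffices to show that the inner integral is positive for each such $U$.

Substitute $\lambda=2\sqrt\gamma\,x$. Up to a positive factor, the integrand is
$$|P_U(2\sqrt\gamma\,x)|^2\,e^{-|x|^2}\prod_{j<l}(x_j-x_l)\sin\frac{x_j-x_l}{2\sqrt\gamma}.\tag{9}$$
Let $\nu$ be the measure whose density is the absolute value of (9). Expression (9) is nonnegative unless $|x_j-x_l|>2\pi\sqrt\gamma$ for some pair $j<l$.

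Fix a pair, let $e=(e_j-e_l)/\sqrt2$, and write $x=x_0+se$ with $x_0\perp e$. The condition on the pair becomes $|s|>T:=\pi\sqrt{2\gamma}$. By (7), $T$ satisfies the hypothesis of Lemma 4.4. Along each such line, $P_U$ is an exponential sum with at most $m$ terms. Only $2d-3$ of the coordinate differences vary, and their slopes are at most $\sqrt2$ in absolute value. They contribute $2(2d-3)$ factors of the kind allowed in Lemma 4.4, since (7) implies $\gamma\ge1/2$. Applying the lemma and integrating over $x_0$ gives
$$\nu\big(|x_j-x_l|>2\pi\sqrt\gamma\big)\le\frac{\nu(\mathbb R^d)}{2d^2}.$$
There are fewer than $d^2/2$ pairs, so the set where (9) is negative carries at most a quarter of $\nu$. The integral of (9) is thus at least $\nu(\mathbb R^d)/2>0$. ∎

#### 5.2.2 A Counterexample of Matching Size

Points on a geodesic never give a counterexample. The obstruction lies in the second derivative of the kernel across the geodesic, whose analytic continuation has a pole. Sampling that derivative directly would require several parallel rows of points and would lose a constant factor. We instead use a single curve that leaves the geodesic to very high order.

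*Proof of Theorem 5.4(b).* Put $J=\pi^2\gamma$ and fix $0<\delta<1/10$. We construct a counterexample in $\mathrm{Sym}^+_2$ with at most $(1+5\delta)J+4$ points, for all large $J$. Since $\delta$ is arbitrary, this suffices. All limits are taken as $J\to\infty$.

*Step 1: coordinates.* For real $z,y$, consider the SPD matrix of determinant one
$$S(z,y)=\begin{pmatrix}e^{\pi z/2}\sqrt{1+y^2}&y\\y&e^{-\pi z/2}\sqrt{1+y^2}\end{pmatrix}.$$
With $\tau=\pi(z-w)/2$, half the trace of $S(z,y)^{-1}S(w,v)$ is
$$\chi=\sqrt{1+y^2}\sqrt{1+v^2}\cosh\tau-yv.$$
Let $\Lambda$ be the holomorphic function on $\mathbb C\setminus(-\infty,-1]$ with $\Lambda(\cosh t)=t^2$ for $|\operatorname{Im}t|<\pi$. Then $d_{AI}^2(S(z,y),S(w,v))=2\Lambda(\chi)$. Define
$$F=\exp\Big(\frac J2(z^2+w^2)-2\gamma\Lambda(\chi)\Big),\qquad Q(p,l;p',l')=[z^py^lw^{p'}v^{l'}]F.$$
Since $\Lambda'(\cosh\tau)=2\tau/\sinh\tau$,
$$F|_{y=0}=e^{Jzw}\big(1-2\gamma\,v^2\,\tau\coth\tau+O(v^4)\big).\tag{10}$$

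*Step 2: upper bounds on the coefficients.* Put
$$j=\lceil(1+\delta)J\rceil,\qquad q=\lceil2\delta J\rceil,\qquad n=j+2q,\qquad L=3+1/\delta.$$
For large $J$ we have $n\le2J$ and $n/q\le L$. Call a degree $p$ *low* if $p\le j-q$, which implies $p\le(1-\delta)J+1$. The function $u-u\log u$ has the strict maximum $1$ at $u=1$. Choose $\beta>0$ such that its values at $1\pm\delta$ are at most $1-2\beta$.

Fix $r_0$ with $\sqrt{1-\delta}<r_0<1$. If $|z|,|w|\le r_0$, then $|\operatorname{Im}\tau|\le\pi r_0$, so $\cosh\tau$ stays in a compact subset of the domain of $\Lambda$. If also $|y|,|v|\le1/J$ and $J$ is large, then $\Lambda(\chi)=\tau^2+O(J^{-2})$. On this polydisc $F$ is therefore holomorphic, with
$$|F|\le2\,e^{J(|z|^2+|w|^2)/2}.$$
Apply Cauchy's estimate with radius $1/J$ in $y$ and $v$. In $z$ and $w$, use radius $\sqrt{1-\delta}$ for a low degree and radius $r_0$ otherwise. A low degree contributes a factor $O(e^{J(1/2-\beta)})$, and any other degree up to $n$ contributes at most $e^{J/2}r_0^{-2J}$. Since $r_0$ can be arbitrarily close to $1$,
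$$|Q(p,l;p',l')|\le\exp\Big(J\big(1-\beta\,\mathbf 1_{p\text{ low}}-\beta\,\mathbf 1_{p'\text{ low}}+o(1)\big)\Big),\tag{11}$$
uniformly for $p,p'\le n$ and $l,l'\le L$.

*Step 3: two explicit coefficients.* By (10) and Stirling's formula,
$$Q(j,0;j,0)=\frac{J^j}{j!}\le e^{J(1-2\beta+o(1))}.\tag{12}$$
Next, use the expansion $\tau\coth\tau=1+2\sum_{p\ge1}(-1)^{p-1}\zeta(2p)(\tau/\pi)^{2p}$. The coefficient of $z^pw^p$ in $(\tau/\pi)^{2p}$ is $(-4)^{-p}\binom{2p}p$. Hence (10) gives
$$Q(j,0;j,2)=4\gamma\sum_{p=1}^j\frac{\zeta(2p)}{4^p}\binom{2p}p\frac{J^{j-p}}{(j-p)!}\;-\;2\gamma\,\frac{J^j}{j!}.$$
Every term of the sum is positive, and $4^{-p}\binom{2p}p\ge1/(2p+1)$. Keeping only the term with $j-p=\lfloor J\rfloor$ and using (12), we find
$$Q(j,0;j,2)\ge e^{J(1-o(1))}.\tag{13}$$

*Step 4: the curve.* Let $\varepsilon=\beta/(L+1)$, and consider
$$c(z)=S\big(z,\ e^{\varepsilon J}z^q\big).$$
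The Taylor coefficients of $e^{J(z^2+w^2)/2}k_\gamma(c(z),c(w))$ are
$$G(a,a')=\sum_{0\le l\le a/q}\ \sum_{0\le l'\le a'/q}e^{\varepsilon J(l+l')}\,Q(a-ql,l;\,a'-ql',l').$$
We only need $a,a'\in\{j,n\}$, for which the number of terms is bounded. By (11) and the inequality $\varepsilon l-\beta\le-\varepsilon$, the term $(l,l')$ has absolute value at most $\exp\big(J(1+\theta_{a,l}+\theta_{a',l'}+o(1))\big)$, where $\theta_{a,l}$ is given by:

| | $l=0$ | $l=1$ | $l=2$ | $l\ge3$ |
|---|---|---|---|---|
| $a=j$ | $0$ | $-\varepsilon$ | $-\varepsilon$ | $-\varepsilon$ |
| $a=n$ | $0$ | $\varepsilon$ | $2\varepsilon$ | $-\varepsilon$ |

In $G(j,j)$, the term $(0,0)$ obeys the better bound (12). In $G(j,n)$, the term $(0,2)$ is at least $e^{J(1+2\varepsilon-o(1))}$ by (13), and every other term is at most $e^{J(1+\varepsilon+o(1))}$ in absolute value. Therefore
$$|G(j,j)|\le e^{J(1-\varepsilon+o(1))},\qquad|G(n,n)|\le e^{J(1+4\varepsilon+o(1))},\qquad G(j,n)\ge e^{J(1+2\varepsilon-o(1))}.$$
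For large $J$ this gives $G(j,n)^2>G(j,j)\,G(n,n)$, so the matrix $(G(a,a'))_{0\le a,a'\le n}$ is not positive semi-definite. By Lemma 4.2,
$$N(\mathrm{Sym}^+_2,\gamma)\le n+1\le(1+5\delta)J+4.$$
The proof of that lemma identifies the counterexample as $c(0),c(h),\dots,c(nh)$, for any sufficiently small $h>0$. ∎

The matrices $S(z,y)$ form a hyperbolic plane of curvature $-1/2$, to which both parts of Theorem 5.4 apply. After rescaling, the hyperbolic plane of curvature $-\kappa$ has $N=(\pi^2/(2\kappa)+o(1))\gamma$. Thus Theorem 5.2 is optimal up to the value of $C$.

### 5.3 The Arc Length Kernel on $\mathcal G^r_n$

The Grassmann manifold lies at the opposite extreme.

**Corollary 5.7.** *For $0<r<n$ and every $\gamma>0$, the arc length distance has $N(\mathcal G^r_n,\gamma)=4$.*

*Proof.* A compact manifold of positive dimension has cut points, so Lemma 5.1 applies. ∎

Table 1 collects the answers for the three geodesic distances considered in [1].

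| Manifold | Distance | Size of the smallest counterexample |
|---|---|---|
| $\mathrm{Sym}^+_d$ | Log-Euclidean | None exists [1] |
| $\mathrm{Sym}^+_d$, fixed $d\ge2$ | Affine-invariant | $(\pi^2+o(1))\gamma$ as $\gamma\to\infty$ |
| $\mathcal G^r_n$, $0<r<n$ | Arc length | $4$ for every $\gamma$ |

**Table 1.** The number $N(\mathcal M,\gamma)$ for three geodesic distances.

## 6 Consequences for Kernel-based Algorithms

Suppose that (7) holds, with $m$ counting the training matrices and one test matrix. The affine-invariant kernel values on these points are then the inner products of vectors in $\mathbb R^m$. Hence the support vector machine problem is convex, kernel PCA has no negative eigenvalues, and the Gaussian process formula for the predictive variance is nonnegative. These guarantees hold on a whole half-line of values of $\gamma$, so the parameter can be varied continuously.

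The price is that the kernel narrows as the sample grows. Theorem 5.4(b) shows that no guarantee covering all data sets can avoid this, even if the data lie in an arbitrarily small neighborhood of the identity. These are exact, worst-case statements. Our counterexamples are tightly clustered, and we make no claim that their negative eigenvalues are numerically significant.

## 7 Conclusion

On a complete non-Euclidean manifold, the smallest counterexample to the positive definiteness of the geodesic Gaussian kernel grows at most linearly in $\gamma$. The affine-invariant metric on SPD matrices of fixed size $d\ge2$ attains linear growth, with slope exactly $\pi^2$.

Two questions remain open. Our sufficient condition is asymptotically sharp for $d=o(m/\log m)$, and we do not know whether its dependence on $d$ can be removed. We also do not know whether the best constant in Theorem 5.2 is $\pi^2/2$, the value given by the hyperbolic plane.
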